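# The Price of Determinism in Federated Learning: Near-Tight Rates under Sparsification and Client Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider federated minimization of smooth, strongly convex losses when the clients' uplink is limited. Randomized compression and client sampling become cheaper as the number of clients grows. We determine what remains of this gain for deterministic algorithms, which include `TOP-k` with any form of error-feedback. Let $\kappa$ be the condition number, and let $\delta$ and $\bar\delta$ be the compression levels of the longest and of the average message. In high dimension, and for every number of clients $m\ge2$, every deterministic algorithm needs $\Omega(\sqrt{\delta\bar\delta\kappa}\log(1/\varepsilon))$ rounds, as long as $\bar\delta/\delta$ is at most a small multiple of $\kappa$. The bound allows arbitrary encodings, unlimited local computation and a free downlink. A greedy algorithm, `FedGap`, matches it up to a factor $\log^2\kappa$ when $\bar\delta/\delta\le m$. Thus deterministic sparsification saves no bits in the worst case, while deterministic client selection saves bits only by spending proportionally more rounds.

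## 1 Introduction

In federated learning (FL), $m$ clients exchange messages with a server in order to solve

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x), \tag{1}$$

where only client $i$ knows $f_i$. The losses may differ arbitrarily, and uploads are expensive. The usual remedies are to compute more between rounds, to shorten the messages, and to let only some clients speak.

Mitra, Jaafar, Pappas and Hassani [1] studied the first two remedies through their algorithm `FedLin`. Its worst-case linear rate does not improve with local steps, and its guarantee slows down in proportion to the compression level when gradients pass through `TOP-k`. They conjectured that the first limitation holds for every FL algorithm. They also asked whether transmitting the most-changed coordinates would do better. `EF21` [2] later obtained exact convergence by compressing such changes. However, its general communication bound is best when nothing is compressed, and savings are known under additional structure [3]. Independent *random* compressors, in contrast, provably save a factor of about $\sqrt{\min\{m,\kappa\}}$ [4]. This leaves two questions.

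- Can any deterministic scheme, however it combines local work, memory and sparsification, benefit from a large number of clients?
- If the server may also choose who speaks, what is the best trade-off between rounds and uploaded bits?

### 1.1 Our Contributions

- **An Algorithm-Independent Lower Bound.** Theorem 2 shows that deterministic algorithms need $\Omega(\sqrt{\delta\bar\delta\kappa}\log(1/\varepsilon))$ rounds, already on quadratics. It makes no span assumption and does not weaken as $m$ grows. With uncompressed messages, it establishes the conjecture of [1] for deterministic algorithms in high dimension.
- **A Matching Algorithm.** `FedGap` attains this rate up to a factor $\log^2\kappa$ using local gradients and function values (Theorem 1).
- **Quantifying the Price of Determinism.** Rounds times uploads per client must be of order at least $\kappa\log^2(1/\varepsilon)$. Randomized methods are not subject to this law, and the gap in rounds can be as large as $\kappa$ against $\sqrt\kappa$.

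### 1.2 Related Work

- **Lower Bounds for Restricted Algorithms.** Arjevani and Shamir [5] prove a bound of $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds under a span assumption, and ask for a bound without it. The compression bounds of [6] concern span methods facing a worst-case compressor, so they do not constrain a well-designed one. The tight rates of [7] concern particular error-feedback methods. Closest in spirit is the work of Woodworth and Srebro [8], who separate deterministic from randomized finite-sum methods in an oracle model.
- **Bit Complexity.** Tsitsiklis and Luo [9] and Alistarh and Korhonen [10] allow arbitrary protocols. Their lower bounds do not grow with $\kappa$, and [10] leaves that dependence open.
- **Techniques.** Our hard instance hides a version of Nesterov's chain [11]. The adversary keeps a large set of inputs consistent with the transcript, as in Raz–McKenzie simulation [12]. As in [8], it gives the next link to the clients that have said little. `FedGap` combines lower models from MISO [13], accelerated proximal steps [14, 15], selection by local duality gaps [16], and quantized differences [17].

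### 1.3 Notation and Terminology

Each $f_i$ is $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and $x^*$ minimizes $f$. A number $\Delta$ is known such that $f(0)-f(x^*)\le\Delta$ and $\|\nabla f_i(0)\|^2\le 2L\Delta$ for all $i$. The last condition serves only to make the first message finite.

Fix an integer $b\ge1$ and a real $\bar b\in(0,b]$. A *deterministic algorithm* with $T$ rounds works as follows.

1. In each round, the server asks each client for between $0$ and $b$ bits. The requests are functions of the earlier messages, and never total more than $m\bar bT$ bits over the whole run.
2. The clients answer simultaneously. The answer of client $i$ is an arbitrary function of $f_i$ and of all messages from earlier rounds.
3. The server outputs a point $\hat x$, an arbitrary function of the transcript.

Let $T^*(\varepsilon)$ be the least $T$ for which such an algorithm always achieves $f(\hat x)-f(x^*)\le\varepsilon\Delta$. The *peak* and *average compression levels* are

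$$\delta=\max\{1,d/b\},\qquad \bar\delta=\max\{1,d/\bar b\}.$$

We write $c,C$ for positive universal constants that may change from line to line.

## 2 Motivation

Suppose that each client holds a vector $g_i$ of length about one, and that the server wants the mean. Independent random sparsification by a factor $\delta$ gives squared error about $\delta/m$. A deterministic message of $d/10$ bits behaves differently. It can leave each $g_i$ free in a set of Gaussian measure $2^{-d/10}$. For most directions $u$, all $m$ of these sets contain a vector with $\langle g_i,u\rangle\approx1/4$ (Lemma 3). The clients' errors can therefore be aligned, and averaging does not remove them.

This forces $\Omega(d)$ bits per client once. The difficulty is to repeat it $\sqrt\kappa\log(1/\varepsilon)$ times within the same $d$ coordinates, although each client knows its entire loss. We do so by hiding the links of a chain in the rows of a Gaussian matrix. Whatever a client has said so far, a random row of its matrix can still be replaced almost freely (Lemma 2).

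Convexity also gives the server an advantage. With a single number, a client can report how useful its next upload would be. The next section exploits this.

## 3 Proposed Algorithm: `FedGap`

Set

$$p=\frac{\lceil m\delta/\bar\delta\rceil}{m},\quad \nu=\frac\mu2,\quad \beta=4pL,\quad \alpha=\sqrt{\frac\nu\beta},\quad \Delta_k=\Big(1-\frac\alpha2\Big)^k\Delta,\quad \omega_k=\frac{\alpha\Delta_k}{10}.$$

Client $i$ keeps an affine lower bound $\ell_i$ on $\phi_i=f_i-\frac\nu2\|\cdot\|^2$. The server knows its slope $h_i$. To *refresh at $x$* during iteration $k$, the client uploads a quantization of $\nabla\phi_i(x)-h_i$, and both sides add it to $h_i$. The precision is chosen so that the new slope obeys $\|h_i-\nabla\phi_i(x)\|^2\le\mu\omega_k$. The client then sets

$$\ell_i(\cdot)=\phi_i(x)-\omega_k+\langle h_i,\cdot-x\rangle .$$

**Algorithm 1 (`FedGap`).** Start from $x_0=z_0=0$ and $h_i=0$. For $k=0,1,\dots$:

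1. Set $y_k=(x_k+\alpha z_k)/(1+\alpha)$. All clients refresh at $y_k$.
2. The server broadcasts $x=(\beta y_k-\frac1m\sum_ih_i)/(\beta+\nu)$.
3. Each client reports its gap $G_i=\phi_i(x)-\ell_i(x)$, rounded down to a multiple of $\omega_k$.
4. If the mean report exceeds $9\omega_k$, the $pm$ clients with the largest reports refresh at $x$. Return to step 2.
5. Otherwise set $x_{k+1}=x$ and $z_{k+1}=(1-\alpha)z_k+\alpha x-\frac{\alpha\beta}{\nu}(y_k-x)$.

**Selecting Clients Greedily.** Step 4 applies the `TOP-k` rule across clients. The selected gaps certify progress on a dual problem, so the method needs no unbiased estimate.

## 4 Near-Tight Rates for Deterministic Algorithms

**Theorem 1 (Upper bound).** *Suppose $\kappa\ge2$, $\varepsilon\le1/2$ and $\bar\delta/\delta\le\min\{m,\kappa,d\}$. Then `FedGap` guarantees*

$$T^*(\varepsilon)\le C\sqrt{\delta\bar\delta\kappa}\,\log^2\kappa\,\log(1/\varepsilon).$$

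*Proof.* See Appendix B. ∎

### 4.1 The Price of Determinism

The following is our main result.

**Theorem 2 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Suppose $m\ge2$, $\varepsilon\le c$, $\bar\delta/\delta\le c\kappa$, $d\ge(m\kappa/\varepsilon)^C$ and $b\le d^{1.05}$. Then*

$$T^*(\varepsilon)\ge c\sqrt{\delta\bar\delta\kappa}\,\log(1/\varepsilon),$$

*even if every $f_i$ is quadratic.*

*Proof.* See Appendices C–E. ∎

**Main Takeaways.** Three cases deserve attention.

*Local work.* With $\delta=\bar\delta=1$, order $\sqrt\kappa\log(1/\varepsilon)$ rounds are necessary, however fast the clients are.

*Sparsification.* With $\bar b=b\le d$, the bound reads $bT\ge c\,d\sqrt\kappa\log(1/\varepsilon)$ for every $m$. Shortening the messages lengthens the run in proportion. This covers every deterministic method whose uploads are `TOP-k` messages with $w$-bit entries, by taking $b=k(w+\lceil\log_2d\rceil)$.

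*Client selection.* With $b=d$, let $U=\bar bT/d$ be the average number of $d$-bit uploads per client. For $U\le T\le c\kappa U$, the bound reads

$$T\cdot U\ge c\,\kappa\log^2(1/\varepsilon).$$

`FedGap` attains this curve, up to powers of $\log\kappa$, whenever also $T/U\le m$.

**Comparison with Related Work.** Take $m=\kappa$ and an average compression level of $\sqrt\kappa$. Ignoring logarithms and word lengths, the numbers of rounds are as follows.

| Uplink | Randomized methods | Deterministic optimum |
|---|---|---|
| All clients send $d/\sqrt\kappa$ coordinates | $\sqrt\kappa$ [4] | $\kappa$ |
| $m/\sqrt\kappa$ clients send $d$ coordinates | $\sqrt\kappa$ [18] | $\kappa^{3/4}$ |

In the oracle model of [8], deterministic methods need $\Omega(m\sqrt\kappa)$ calls, which suggests $\kappa$ rounds in the second row as well. The exponent $3/4$ arises because a scalar report costs far less than a vector, a distinction that oracle calls do not capture.

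## 5 Conclusions and Open Problems

We determined the round complexity of deterministic FL under peak and average uplink constraints, in high dimension and up to a factor $\log^2\kappa$. Three questions remain.

- Can the factor $\log^2\kappa$ be removed along the whole trade-off?
- Theorem 2 needs $d$ to exceed a polynomial in $m$, $\kappa$ and $1/\varepsilon$. What happens when $m\gg d$?
- Our instances are tailored to the algorithm. How much random perturbation of the data lets `TOP-k` recover the randomized rates?

## A Useful Results and Facts

Let $\gamma$ be the law of a vector with independent $\mathcal N(0,1/n)$ entries. The following facts are standard [19, 20].

- **(F1) Concentration.** If $\psi$ is 1-Lipschitz and $t\ge0$, then $\gamma(\psi\le\mathbb E\psi-t)\le e^{-nt^2/2}$.
- **(F2) Talagrand's and Gross's inequalities.** If $\rho\propto e^{-\psi}\gamma$ with $\psi$ Lipschitz, then $\mathcal W_2^2(\rho,\gamma)\le\frac2n\mathrm{KL}(\rho\|\gamma)\le n^{-2}\mathbb E_\rho\|\nabla\psi\|^2$. Here $\mathcal W_2$ is the quadratic Wasserstein distance.
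- **(F3) Shifts.** If $X\sim\gamma$, then $\mathbb P(X+D\in B)\le\gamma(B)^{1/2}e^{n\|D\|^2/2}$. This is Cauchy–Schwarz applied to the likelihood ratio.
- **(F4) The sphere.** A 1-Lipschitz function of a uniform unit vector in $\mathbb R^n$ has variance at most $1/(n-1)$.
- **(F5) Operator norm.** A $3n\times3n$ matrix with independent $\mathcal N(0,1/n)$ entries has operator norm at most 4 with probability $1-o(1)$.

## B Proof of Theorem 1

The hypotheses give $\delta/\bar\delta\le p\le2\delta/\bar\delta$, as well as $p\ge1/\kappa$, $pd\ge1$ and $\alpha^2=1/(8p\kappa)\le1/8$. Since $\phi_i$ is $\nu$-strongly convex, a refresh at $x$ yields

$$\phi_i-\ell_i\ge\omega_k-\|h_i-\nabla\phi_i(x)\|^2/\mu\ge0$$

everywhere. Hence $\hat f=\frac1m\sum_i\ell_i+\frac\nu2\|\cdot\|^2$ always satisfies $\hat f\le f$.

**Outer loop.** At step 5, put $x^+=x_{k+1}$ and $g=\beta(y_k-x^+)=\nabla\hat f(x^+)$. The stopping rule gives $f(x^+)-\hat f(x^+)\le\alpha\Delta_k$. So for every $w$,

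$$f(w)\ge f(x^+)-\alpha\Delta_k+\langle g,w-x^+\rangle+\tfrac\nu2\|w-x^+\|^2. \tag{2}$$

By convexity of the squared norm,

$$\begin{aligned}\tfrac\nu2\|z_{k+1}-x^*\|^2\le{}&(1-\alpha)\tfrac\nu2\|z_k-x^*\|^2+\alpha\tfrac\nu2\|x^+-x^*\|^2\\&-\alpha\langle g,(1-\alpha)(z_k-x^+)+x^+-x^*\rangle+\frac{\|g\|^2}{2\beta}.\end{aligned}$$

Combine this with $\alpha$ times (2) at $x^*$ and $1-\alpha$ times (2) at $x_k$. Note that $\alpha(z_k-x^+)+x_k-x^+=(1+\alpha)g/\beta$. For $\Phi_k=f(x_k)-f(x^*)+\frac\nu2\|z_k-x^*\|^2$ we obtain

$$\Phi_{k+1}\le(1-\alpha)\Phi_k+\alpha\Delta_k-(\tfrac12-\alpha^2)\|g\|^2/\beta .$$

Since $\Phi_0\le2\Delta$, induction gives $\Phi_k\le2\Delta_k$. Thus $O(\sqrt{p\kappa}\log(1/\varepsilon))$ iterations suffice, and $\|y_k-x^*\|^2\le8\Delta_k/\mu$.

**Inner loop.** Fix $k$ and write $\omega=\omega_k$. Let $F$ and $\hat F$ be $f$ and $\hat f$ with $\frac\beta2\|\cdot-y_k\|^2$ added. Step 2 minimizes $\hat F$. With $G=\frac1m\sum_iG_i$, we therefore have

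$$0\le\min F-\min\hat F\le G.$$

After step 1, the bounds $\|\nabla f(y_k)\|^2\le8L^2\Delta_k/\mu$ and $\beta\ge4\mu$ give

$$F(y_k)-\min\hat F\le\omega+\big(\|\nabla f(y_k)\|^2+\mu\omega\big)/\beta\le3\kappa^2\Delta_k. \tag{3}$$

The function $\phi_i-\ell_i$ is nonnegative and $L$-smooth, so $\|\nabla\phi_i(x)-h_i\|^2\le2LG_i$. A refresh thus changes the slope by a vector $d_i$ with $\|d_i\|^2\le4LG_i+2L\omega$. If $S$ is the set selected in step 4, then $\min\hat F$ increases by

$$\frac1m\sum_{i\in S}(G_i-\omega)-\frac{\|\frac1m\sum_{i\in S}d_i\|^2}{2(\beta+\nu)}\ge\frac1m\sum_{i\in S}\Big(\frac{G_i}2-\frac{5\omega}4\Big)\ge p\Big(\frac G2-2\omega\Big)\ge\frac{pG}4 .$$

The three inequalities use Cauchy–Schwarz, the choice of $S$, and $G>9\omega$, respectively. Each repetition therefore multiplies $\min F-\min\hat F$ by at most $1-p/4$, and also lowers it by at least $2p\omega$. By (3), there are $O(p^{-1}\log\kappa)$ repetitions.

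**Completing the proof of Theorem 1.** Since $\min\hat F$ increases, every inner point satisfies

$$\tfrac\beta2\|x-y_k\|^2\le\hat F(y_k)-\min\hat F\le3\kappa^2\Delta_k.$$

All points used in iterations $k-1$ and $k$ thus lie within $\kappa^{O(1)}\sqrt{\omega_k/\mu}$ of $x^*$. By smoothness, each uploaded difference has norm at most $\kappa^{O(1)}\sqrt{\mu\omega_k}$, and $G_i\le\kappa^{O(1)}\omega_k$. For the very first upload, the same bound follows from $\|\nabla f_i(0)\|^2\le2L\Delta$.

Using a net of the ball, a refresh costs $O(d\log\kappa)$ bits. A report costs $O(\log\kappa)$ bits. One outer iteration therefore takes $O(\delta p^{-1}\log^2\kappa)$ rounds and $O(md\log^2\kappa)$ bits. For the stated $T$, the rounds fit. The bits fit as well, because $m\bar bT\ge mdT/\bar\delta$. ∎

## C Three Geometric Lemmas

From now on, $n$ exceeds a universal constant, $\sigma=n^{-1/20}$ and $\theta=1/4$. Split $\mathbb R^{3n}=V_0\oplus V_1\oplus V_2$ into coordinate subspaces of dimension $n$, with projections $P_0,P_1,P_2$. We write $\gamma$ for $\mathcal N(0,I/n)$ on any $V_r$, and $\Gamma$ for the law of the matrix in (F5). Distances between matrices are Frobenius distances, and $\|M\|$ is the operator norm.

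For a unit vector $v\in V_a$ and a vector $g\in V_r$, define the *row replacement*

$$M[v,g]=M+v\,(g-P_rM^\top v)^\top .$$

It is 1-Lipschitz in $M$. In Lemmas 1 and 2, $v$ is uniform on the unit sphere of $V_a$, and $g\sim\gamma$ on $V_r$ is independent of $v$.

**Lemma 1.** *Fix $a$ and $r$. Every closed set $B$ with $\Gamma(B)\ge\exp(-n^{1.3})$ contains a matrix $M$ with $\mathbb E\operatorname{dist}(M[v,g],B)\le3\sigma^2$.*

*Proof.* Let $\varphi=\operatorname{dist}(\cdot,B)$ and $t=n^{1.4}$. Draw $X\sim\rho=Z^{-1}e^{-t\varphi}\Gamma$. We have $Z\ge\Gamma(B)$ and

$$0\le\mathrm{KL}(\rho\|\Gamma)=-t\,\mathbb E\varphi(X)-\log Z,$$

so $\mathbb E\varphi(X)\le\sigma^2$.

Fix $v$, and condition on all of $X$ except the row $P_rX^\top v$. This row has density proportional to $e^{-t\varphi}$ with respect to $\gamma$, and $\varphi$ is 1-Lipschitz in it. By (F2), replacing the row by $g$ raises the conditional mean of $\varphi$ by at most $t/n$ times the conditional root mean square of $\|P_r\nabla\varphi(X)^\top v\|$. Now $\|\nabla\varphi\|_F\le1$ almost everywhere, and $\mathbb Evv^\top\preceq I/n$. Averaging and applying Jensen's inequality,

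$$\mathbb E\varphi(X[v,g])\le\mathbb E\varphi(X)+tn^{-3/2}\le2\sigma^2 .$$

Hence some $X$ has $\varphi(X)+\mathbb E_{v,g}\varphi(X[v,g])\le3\sigma^2$. A nearest point of $B$ to this $X$ has the required property. ∎

**Lemma 2 (Masking).** *Let $\mathcal R$ be a family of at most $\exp(n^{1.2})$ nonempty sets of matrices. There is a matrix $W$ with $\|W\|\le4$ and the following property. Suppose $R\in\mathcal R$, $\operatorname{dist}(M,R)\le1$, and $M-W$ has rank and Frobenius norm at most $n^{0.1}$. Then for all $a,r$,*

$$\mathbb E\big(\operatorname{dist}(M[v,g],R)-\operatorname{dist}(M,R)\big)_+\le7\sigma^2 .$$

*Proof.* For each multiple $t\in[0,2]$ of $\sigma^2$, let $R^t$ be the closed $t$-neighborhood of $R$. Consider the closed sets

$$B=\{X\in R^t:\ \mathbb E\operatorname{dist}(X[v,g],R^t)\ge4\sigma^2\},$$

one for each $(R,t,a,r)$. Since $B\subseteq R^t$, Lemma 1 forces $\Gamma(B)<\exp(-n^{1.3})$.

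The matrices of rank and Frobenius norm at most $n^{0.1}$ contain a $\sigma^2$-net of size $\exp(O(n^{1.1}\log n))$, as one sees by discretizing their two factors. Draw $W\sim\Gamma$. For each net point $D$, (F3) gives

$$\mathbb P(W+D\in B)\le\exp\big((n^{1.2}-n^{1.3})/2\big).$$

By a union bound and (F5), we can fix $W$ with $\|W\|\le4$ such that no $W+D$ lies in any $B$.

Given $M$, take $X=W+D$ within $\sigma^2$ of $M$. Take $t\le\operatorname{dist}(M,R)+2\sigma^2$ such that $X\in R^t$. Then

$$\operatorname{dist}(M[v,g],R)\le\sigma^2+t+\operatorname{dist}(X[v,g],R^t),$$

and the last term has mean below $4\sigma^2$. ∎

**Lemma 3 (Alignment).** *Let $F\subseteq\{g\in\mathbb R^n:\|g\|\le2\}$ satisfy $\gamma(F)\ge e^{-n/8}$, and let $\|w\|\le4$. Let $u$ be a uniform unit vector. With probability at least $1-C/(n\sigma^2)$, some $g\in F$ has $|\langle g-w,u\rangle-\theta|\le\sigma$.*

*Proof.* Write $u=X/\|X\|$ with $X\sim\gamma$. By (F1), $\mathbb E\operatorname{dist}(X,F)\le1/2$. Also $\sup_{g\in F}\langle g,u\rangle\ge\|X\|-\operatorname{dist}(X,F)$. So the width $\mathbb E\sup_{g\in F}\langle g,u\rangle$ is at least $1/2-o(1)$, and some finite subset of $F$ has width above $\theta$.

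Add the points $g_1,g_2,\dots$ of this subset one at a time. The width starts at zero, and adding $g_k$ raises it by at most $\mathbb E|\langle g_k-g_1,u\rangle|\le4/\sqrt n$. Thus some finite $F'\subseteq F$ has width within $4/\sqrt n$ of $\theta$. The function $u\mapsto\max_{g\in F'}\langle g-w,u\rangle$ has this width as its mean, and it is 6-Lipschitz. Apply (F4) and Chebyshev's inequality. ∎

## D The Adversary

### D.1 Instances and Parameters

Let $n=\lfloor d/6\rfloor$. Any leftover coordinates receive the loss $\frac12\|\cdot\|^2$ at every client and play no further role. Let $S_0$ and $S_1$ be the even and the odd clients. Their fractions $\pi_0,\pi_1$ are both at least $1/3$.

Fix a unit vector $v_1\in V_1$, and call a matrix $M$ *admissible* if $\|M\|\le10$. A client $i\in S_a$ with matrix $M$ has the loss

$$f_i(x,s)=\tfrac12\|s-Mx+\theta P_ax\|^2+\tfrac\lambda2\|x\|^2-\langle v_1,x\rangle,\qquad x,s\in\mathbb R^{3n}. \tag{4}$$

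For admissible $M$ and $\lambda\le1$, this loss is 125-smooth. It is also $\lambda/250$-strongly convex, because

$$\|s\|^2+\|x\|^2\le2\|s-Mx+\theta P_ax\|^2+243\|x\|^2.$$

We take $\lambda=31250/\kappa$. For a large constant $C_1$, set

$$K=\lceil\bar\delta/\delta\rceil,\qquad\Lambda=\lfloor(2\lambda K)^{-1/2}\rfloor,\qquad N=\lceil C_1T/\bar\delta\rceil+2,\qquad J=N+1+\Lambda .$$

Then $\Lambda\asymp\sqrt{\kappa\delta/\bar\delta}$. The hypothesis $\bar\delta/\delta\le c\kappa$ lets us assume that $\Lambda$ exceeds any fixed constant. By rescaling arguments and values, we may assume $L=125$ and $\Delta=C_2J$ for a large constant $C_2$.

Fix an algorithm with $T$ rounds. We may assume $T\le\sqrt{\delta\bar\delta\kappa}\log(1/\varepsilon)$, since otherwise there is nothing to prove. The hypotheses on $d$ and $b$ then give

$$mbT\le n^{1.1},\qquad q:=J(m+2K+2)\le n^{1/200}.$$

The *cell* $R_i$ of client $i$ is the set of admissible matrices consistent with its answers so far. It is determined by $i$, the round, and a string of at most $mbT$ bits. So there are at most $\exp(n^{1.2})$ possible nonempty cells. Let $W$ be given by Lemma 2 for this family.

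**Proposition 1.** *There are a complete transcript, with cells $R_i$, and unit vectors $v_j\in V_{j\bmod2}$ for $j\le J+1$, with the following structure. For each level $j\le J$, writing $a=j\bmod2$, there are:*

- *a set $U_j\subset V_{1-a}$ of fewer than $K$ unit vectors, called leaves, where each leaf $u$ has a partner $z_u\in V_2$ with $\|z_u\|\ge1/4$;*
- *for each $i\in S_a$, a target $t_{ij}\in U_j\cup\{v_{j+1}\}$ and a noise vector $e_{ij}\in V_{1-a}$ with $\|e_{ij}\|\le6$.*

*At least half of $S_a$ has target $v_{j+1}$. All the vectors $v_j,u,z_u,e_{ij}$ are mutually orthogonal, except possibly noise vectors of the same level. For $k\in\{N,J\}$ and every $i$, the matrix*

$$M_i^{(k)}=W+\sum_{j\le k,\ j\equiv i}v_j(\theta t_{ij}+e_{ij})^\top+\sum_{j\le k,\ j\not\equiv i}\ \sum_{u\in U_j}uz_u^\top \tag{5}$$

*is at distance less than $n^{-1/25}$ from $R_i$. Congruences are modulo 2.*

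### D.2 Proof of Proposition 1

**State.** The adversary keeps a model matrix $M_i$ for each client, initially $W$, and works through levels $j=1,2,\dots$. During level $j$, with $a=j\bmod2$, the group $S_a$ is *active* and the other group is *passive*. Put $w_j=P_{1-a}W^\top v_j$.

Each active client starts the level *open* and is *closed* at some point during it. An open client has a set of candidates $F_i\subseteq\{g\in V_{1-a}:\|g\|\le2\}$. Its *error* is $\sup_{g\in F_i}\operatorname{dist}(M_i[v_j,g],R_i)$. The error of any other client is $\operatorname{dist}(M_i,R_i)$.

In level 1, $F_i$ is the whole ball of radius 2. All the matrices $W[v_1,g]$ are then admissible, so every error starts at zero.

**Answers.** The possible answers of client $i$ split $R_i$ into finitely many parts. A client that is not open gives the answer whose part is nearest to $M_i$.

For an open client, each candidate $g$ votes for the part nearest to $M_i[v_j,g]$, with ties broken in a fixed order. The adversary chooses the answer whose voters have the largest $\gamma$-measure, and keeps only those voters. An answer of $l$ bits retains at least a $2^{-l}$ fraction of $\gamma(F_i)$. In neither case does the error increase.

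**Checkpoints.** Let $\tau=1+\lfloor n/(20b)\rfloor$. Rounds $1,1+\tau,1+2\tau,\dots$ are *checkpoints*. At a checkpoint, an open client is *due* if its bits since it was opened, including those requested in this round, exceed $n/20$. The adversary then proceeds in the following order.

1. The passive clients answer.
2. The level *ends* if this is its $K$-th checkpoint, or if more than half of the active group is closed or due. In that case, all open clients are closed toward a new vector $v_{j+1}$. Otherwise the due clients, if any, are closed toward a new leaf.
3. The clients of $S_a$ answer.

This order is legitimate, because no answer depends on another answer of the same round. Each level has fewer than $K$ leaves, and at least half of its active group is closed toward $v_{j+1}$.

Between checkpoints a client sends at most $n/20$ bits, so it sends at most $n/10$ bits while open. Below, candidate sets start with measure at least $1/2$, and lose at most a factor 2 per leaf. Hence at all times

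$$\gamma(F_i)\ge2^{-K-n/10}\ge e^{-n/8}. \tag{6}$$

**Choosing the new vector.** Let $E$ be the span of all vectors $v_j,u,z_u,e_{ij}$ created so far, so that $\dim E\le q$. Draw $u_0$ uniformly from the unit sphere of $V_{1-a}$, and let $u$ be its normalized projection onto $E^\perp$. Every created vector lies in one of $V_0,V_1,V_2$, so $u\in V_{1-a}$.

Put $r=a$ if the level ends, and $r=2$ otherwise. Let $w=P_rW^\top u$. Since $u\perp E$, we have $M_i[u,g]=M_i+u(g-w)^\top$ for $g\in V_r$. With probability $1-o(1)$, all of the following hold.

- **(a)** $\|u-u_0\|\le\sigma$.
- **(b)** Each client being closed has a candidate $g_i$ with $|\langle g_i-w_j,u\rangle-\theta|\le7\sigma$.
- **(c)** For each client staying open, at least half of the measure of $F_i$ satisfies $|\langle g-w_j,u\rangle|\le7\sigma$.
- **(d)** There is a set $G\subseteq V_r$ with $\gamma(G)\ge1/2$ on which $\|g\|\le2$, $\|g-w\|\ge1/2$, $\|P_E(g-w)\|\le C\sigma$, and, for every passive client $i$,
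$$\operatorname{dist}(M_i[u,g],R_i)\le\operatorname{dist}(M_i,R_i)+C\sigma .$$

Claim (a) follows from $\mathbb E\|P_Eu_0\|^2\le q/n$. Claim (b) follows from (6), Lemma 3 applied to $u_0$, and (a). Claim (c) follows from $\mathbb E\langle g-w_j,u_0\rangle^2\le36/n$, Markov's inequality, and (a). The union bounds over clients are valid because $m/(n\sigma^2)=o(1)$.

For (d), draw $g\sim\gamma$ independently of $u_0$. The first two conditions fail with probability $o(1)$. So does the third, by (a) and the bounds $\mathbb E\|P_Eg\|^2\le q/n$ and $\mathbb E\|P_EP_rW^\top u_0\|^2\le16q/n$. By Lemma 2, the probability that some passive client has

$$\operatorname{dist}(M_i[u_0,g],R_i)>\operatorname{dist}(M_i,R_i)+\sigma$$

is at most $7m\sigma=o(1)$. Passing from $u_0$ to $u$ costs $C\sigma$, since $\|M_i\|\le11$. Markov's inequality over $u_0$ now gives (d).

Fix a $u_0$ for which (a)–(d) hold.

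**Updating.** Clients that stay open keep the candidates described in (c).

For a client being closed, set $t_{ij}=u$. Let $e_{ij}$ be the component of $g_i-w_j$ orthogonal to $u$ and to all vectors created so far, other than the noise vectors of level $j$. Add $v_j(\theta u+e_{ij})^\top$ to $M_i$. We use (d) from the opening of the level, (c) for each of its earlier leaves, and (b) for $u$. Together they give

$$\|g_i-w_j-\theta u-e_{ij}\|\le CK\sigma .$$

The vectors created at the opening itself lie in $V_a$, and partners lie in $V_2$, so they contribute nothing to this difference. The client's error therefore grows by at most $CK\sigma$.

If $u$ is a leaf, pick any $g\in G$, set $z_u=(I-P_E)(g-w)$, and add $uz_u^\top$ to every passive model matrix. Then $1/4\le\|z_u\|\le6$. If instead the level ends, set $v_{j+1}=u$ and open every passive client with $F_i=G$. In both cases the errors of the passive clients grow by at most $C\sigma$.

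Over $J$ levels, every error stays below $CJK\sigma<n^{-1/25}$. The rank and the Frobenius norm of $M_i-W$ stay below $7q\le n^{0.1}$. By induction, this justifies each use of Lemma 2.

**Counting levels.** Since $\tau\ge c\delta$, at most $T/(\tau K)+1\le CT/\bar\delta+1$ levels end by reaching their $K$-th checkpoint. If $\bar\delta=1$, then $K=1$ and this accounts for all levels.

Otherwise $\bar b=d/\bar\delta$. In any other level that ends, at least $m/6$ clients each send more than $n/20$ bits, and no bit is counted for two levels. There are at most $120\bar bT/n\le CT/\bar\delta$ such levels.

Thus fewer than $N$ levels end during the $T$ rounds. Afterwards, the adversary keeps ending levels, with no further messages, until level $J$ has ended. The cells no longer change. The model matrices at the ends of levels $N$ and $J$ are those in (5). ∎

## E Proof of Theorem 2

### E.1 Reduction to a Chain

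Let $f^{(k)}$ be the average of the losses (4) with the matrices $M_i^{(k)}$. Write $a(i)$ for the group of client $i$, and $\xi_j=\langle v_j,x\rangle$. Minimizing over $s$ removes $W$:

$$\min_sf^{(k)}(x,s)=\tfrac12\mathcal E(x)-\xi_1,\qquad\mathcal E(x)=\operatorname{Var}_i\big(\theta P_{a(i)}x-(M_i^{(k)}-W)x\big)+\lambda\|x\|^2 .$$

Here $\operatorname{Var}_i$ is the mean squared distance to the mean over the clients.

Let $x_j$ be the projection of $x$ onto the span of the leaves, partners and noise vectors of level $j$. Let $x_j^e$ be its projection onto the span of those noise vectors alone. Let $x_\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_{k+1}$ and to the vectors of levels $1,\dots,k$. Put $\chi=\pi_0\pi_1\theta^2$.

We compute the variance separately along each $v_j$ with $j\le k$, along each leaf, and on the remaining directions. This gives

$$\mathcal E(x)=\sum_{j=1}^k\mathcal E_j+(\chi+\lambda)\xi_{k+1}^2+\chi\|(P_0+P_1)x_\perp\|^2+\lambda\|x_\perp\|^2, \tag{7}$$

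where

$$\mathcal E_j=\operatorname{Var}_i(r_{ij})+\pi_0\pi_1\sum_{u\in U_j}\langle\theta u-z_u,x\rangle^2+\chi\|x_j^e\|^2+\lambda\big(\xi_j^2+\|x_j\|^2\big).$$

In this expression $r_{ij}=\theta\xi_j-\langle\theta t_{ij}+e_{ij},x\rangle$ if $i\equiv j$, and $r_{ij}=0$ otherwise. The term $\mathcal E_j$ depends only on $(\xi_j,\xi_{j+1},x_j)$. Let $Q_j(\xi_j,\xi_{j+1})$ be its minimum over $x_j$, which is a quadratic form.

**Lemma 4.** *For all $\xi,\xi'$,*

$$c(\xi-\xi')^2\le Q_j(\xi,\xi')\le(\xi-\xi')^2+\xi^2/\Lambda^2.$$

*Proof.* For the upper bound, take

$$x_j=\xi\sum_{u\in U_j}\big(u+\theta z_u/\|z_u\|^2\big).$$

Each $r_{ij}$ is then $0$ or $\theta(\xi-\xi')$, and the two middle terms of $\mathcal E_j$ vanish. The last term is at most $2\lambda K\xi^2\le\xi^2/\Lambda^2$.

For the lower bound, at least $m/6$ clients have target $v_{j+1}$, and at least $m/3$ clients are passive and have $r_{ij}=0$. Writing the variance as a sum over pairs of clients, we find a client $i^*$ with target $v_{j+1}$ such that $\operatorname{Var}_i(r_{ij})\ge r_{i^*j}^2/18$. For this client,

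$$\theta^2(\xi-\xi')^2\le2r_{i^*j}^2+72\|x_j^e\|^2\le C\mathcal E_j .\qquad∎$$

By Lemma 4, (7) and Cauchy–Schwarz,

$$\mathcal E(x)\ge c\,\xi_j^2/(k+2-j)\qquad\text{for }1\le j\le k+1. \tag{8}$$

Taking $j=1$ shows that $f^{(k)}(0)-\min f^{(k)}\le CJ$ for both values of $k$.

**Lemma 5.** *Every point has suboptimality at least $c\Lambda e^{-CN/\Lambda}$ for one of $f^{(N)}$ and $f^{(J)}$.*

*Proof.* Consider $k=J$. Define $Y_{J+1}=\chi+\lambda$ and

$$Y_j=\min_t\{Q_j(1,t)+Y_{j+1}t^2\},$$

and let $t_j$ attain the minimum. The minimizer of $f^{(J)}$ has $\xi_1^*=1/Y_1$ and $\xi_{j+1}^*=t_j\xi_j^*$.

For $j\le N+2$, test the tail of the chain with a sequence that falls linearly from $\xi_j=1$ to $\xi_{j+\Lambda}=0$ and then stays at zero. Lemma 4 gives $Y_j\le2/\Lambda$.

Write $Q_j(1,t)=A(1-t)^2+2B(1-t)+D$. By Lemma 4, $A\ge c$ and $D\le\Lambda^{-2}$. Since $Q_j\ge0$, also $B^2\le AD$. Hence for $j\le N+1$,

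$$1-t_j=\frac{Y_{j+1}-B}{A+Y_{j+1}}\le\frac{Y_{j+1}}A+\sqrt{\frac DA}\le\frac C\Lambda .$$

As $\Lambda$ is large, it follows that

$$\xi^*_{N+2}\ge\frac\Lambda2\Big(1-\frac C\Lambda\Big)^{N+1}\ge c\Lambda e^{-CN/\Lambda}.$$

Now take any point $(x,s)$, and let $\xi=\langle v_{N+2},x\rangle$. Applying (8) to the difference between $x$ and the minimizer, its suboptimality for $f^{(J)}$ is at least $c(\xi-\xi_{N+2}^*)^2/\Lambda$. For $k=N$, the direction $v_{N+2}$ belongs to $x_\perp$. So by (7), its suboptimality for $f^{(N)}$ is at least $\chi\xi^2/2$. One of $|\xi|$ and $|\xi-\xi^*_{N+2}|$ is at least $\xi^*_{N+2}/2$, which proves the lemma. ∎

### E.2 Completing the Proof of Theorem 2

For $k\in\{N,J\}$ and each $i$, choose a matrix in $R_i$ within $n^{-1/25}$ of $M_i^{(k)}$. Let $\tilde f^{(k)}$ be the resulting objective. By induction on the rounds, both of these instances produce the transcript of Proposition 1. The algorithm therefore returns the same point $\hat w$ on both.

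Fix $k$. Let $H,\tilde H$ be the Hessians of $f^{(k)},\tilde f^{(k)}$, and let $w^*,\tilde w^*$ be their minimizers. We have $\|H-\tilde H\|\le Cn^{-1/25}$ and $\tilde H\succeq\frac\lambda{250}I$. Therefore

$$(1-\rho)H\preceq\tilde H\preceq(1+\rho)H,\qquad\rho=C\kappa n^{-1/25}\le\varepsilon,$$

where the last inequality uses the hypothesis on $d$.

The two objectives have the same linear term. So the initial gap of $\tilde f^{(k)}$ is at most twice that of $f^{(k)}$, and hence at most $\Delta=C_2J$. Also $\|\nabla f_i(0)\|^2=1\le2L\Delta$. Both instances are thus valid inputs.

From $\tilde H\tilde w^*=Hw^*$ we get $\|\tilde w^*-w^*\|_H\le2\rho\|w^*\|_H$, where $\|w^*\|_H^2\le CJ$. Consequently,

$$\tilde f^{(k)}(\hat w)-\min\tilde f^{(k)}\ge\tfrac14\|\hat w-\tilde w^*\|_H^2\ge\tfrac14\big(f^{(k)}(\hat w)-\min f^{(k)}\big)-C\varepsilon^2J .$$

If the algorithm is correct, the left side is at most $\varepsilon C_2J$ for both values of $k$. Lemma 5 then gives

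$$\varepsilon\ge c\,\frac\Lambda J\,e^{-CN/\Lambda}\ge c\,e^{-(C+1)N/\Lambda}.$$

For $\varepsilon$ below a universal constant, this forces $N\ge c\Lambda\log(1/\varepsilon)\ge6$. Since $N\le C_1T/\bar\delta+3$, we conclude that

$$T\ge c\,\bar\delta\,\Lambda\log(1/\varepsilon)\ge c\sqrt{\delta\bar\delta\kappa}\,\log(1/\varepsilon).\qquad∎$$
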